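# Lower Bounds for Empirical Bayes Forecasts Using Many Principal Components

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time series is regressed on the first $k$ principal components of a $T\times N$ panel of exogenous predictors, with $k$ and $N$ of order $T$. The coefficients are i.i.d. with a bounded, compactly supported density, and the errors are i.i.d. with four moments. Knox, Stock and Watson (2000) proposed empirical Bayes forecasts, built from the OLS estimates, that aim at the Bayes risk of the normal model whatever the error distribution. We ask whether another use of the OLS output could exploit nonnormal errors and do better.

If the panel has a density whose normalized Fisher information per entry is $o(\log^2T)$, then asymptotically no function of the OLS estimates, residuals and eigenvalues can do better. The dependence within the panel is otherwise unrestricted. The same holds if the panel is any matrix of bounded mean square plus independent Gaussian noise with variance much larger than $1/T$. Both rates are sharp. With information $O(\log^2T)$, or noise variance $O(1/T)$, we construct panels, priors and errors for which a function of the OLS estimates beats the normal Bayes risk by any prescribed factor, for infinitely many $T$. The lower bound rests on a joint central limit theorem for all $k$ OLS estimates, with the error measured per coordinate.

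Key Words: Large model forecasting, principal components, Fisher information, Stein's method

JEL Codes: C11, C38, C53

## 1. Introduction

A macroeconomic forecaster with forty years of monthly data may have a couple of hundred candidate predictors. One way to use them is to compute their principal components, regress the target series on many of these, and shrink the OLS coefficients. The shrinkage rule is usually derived as if the regression errors were normal. When they are not, could a different rule do better with the same regression output?

We study this question in the model of Knox, Stock and Watson (2000), henceforth KSW:

$$y_{t+1}=\beta'X_t+\epsilon_{t+1},\qquad t=1,\dots,T. \tag{1.1}$$

The $k$ regressors are orthonormal, $k/T\to\rho\in(0,1)$, and $\beta=b/\sqrt T$, where the $b_i$ are i.i.d. with density $g$. Under their assumption on the next value of the regressors, the mean squared forecast error of an estimator $\tilde b$ is the error variance plus

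$$r_g(\tilde b)=T^{-1}E|\tilde b-b|^2 . \tag{1.2}$$

Let $r_g^{NB}$ be the limiting Bayes risk under normal errors. KSW's theorem states that an empirical Bayes estimator, in the sense of Robbins (1964), attains $r_g^{NB}$ under nonnormal errors too, given a condition on the joint density of the OLS estimates. A later version (Knox, Stock and Watson 2001) adds minimaxity over a class of error distributions. A minimax bound concerns the worst distribution in the class, so it leaves open whether one can do better at a given nonnormal distribution.

Subsequent work has refined the normal theory (Jiang and Zhang 2009; Polyanskiy and Wu 2021). It has also shown that individual observations, as opposed to their averages, can be used to exploit nonnormality (Ignatiadis et al. 2023). Our interest is in rules built from the OLS output, because pretesting, model averaging, empirical Bayes and bagging all have asymptotic representations of this kind (Stock and Watson 2012).

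The ordinary central limit theorem does not give a lower bound for such rules. The $k$ OLS errors are linear functions of only $T$ regression errors. When $k$ is proportional to $T$, their joint distribution can be far from normal even though any fixed number of them are asymptotically normal.

We show that when the regressors are principal components, as they are in KSW's simulations and application, a little smoothness in the distribution of the underlying panel rules this out. For i.i.d. errors with four moments and KSW's class of priors, $r_g^{NB}$ is then the smallest limiting risk attainable from the OLS output, separately for each error distribution. We give two smoothness conditions, with thresholds $\log^2T$ for the Fisher information and $1/T$ for the variance of Gaussian noise. Examples show that neither threshold can be improved.

The closest probabilistic results concern the asymptotic normality of eigenvectors. Tao and Vu (2012) and Benigni and Lopatto (2026) treat Wigner-type matrices, and Bai, Miao and Pan (2007) treat global statistics of sample covariance matrices with i.i.d. entries. Bourgade, Huang and Yau (2017) and Marcinek and Yau (2020) treat finitely many eigenvectors of a matrix perturbed by small Gaussian noise, assuming that its spectrum is regular. Our approximation is weaker than theirs in that it is averaged over coordinates and over the error vector. In exchange it covers a positive fraction of all eigenvectors jointly, and it needs neither independent entries nor a regular spectrum.

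Section 2 gives the lower bound, section 3 gives the examples, and section 4 concludes. Proofs are in the appendix.

## 2. Assumptions and Theoretical Results

### 2.1 Asymptotic nesting

Let $Z$ be the $T\times N$ panel of raw predictors. Limits are taken as $T\to\infty$ with $k=\lfloor\rho T\rfloor\le N=O(T)$, holding the prior and the error distribution fixed. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

The panel has a density $p$, so its singular values $d=(d_1>d_2>\cdots)$ are almost surely distinct. Write $Z=\sum_i d_iu_iv_i'$ and $U=(u_1,\dots,u_k)$. The regressor matrix is $X=\sqrt T\,U$. The signs of its columns may be set by any rule that does not involve $b$ or $\epsilon$. Then $y=Ub+\epsilon$, and the OLS estimator is

$$\hat b=U'y=b+V,\qquad V=U'\epsilon . \tag{2.1}$$

Let $J(Z)=E\|\nabla\log p(Z)\|^2$ be the Fisher information of the panel, which is finite when $\sqrt p$ has a square integrable weak gradient. Our measure of roughness is

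$$\iota(Z)=\frac{E\|Z\|^2}{TN}\cdot\frac{J(Z)}{TN}. \tag{2.2}$$

It is unchanged by rescaling $Z$, and it equals one for i.i.d. standard normal entries.

### 2.2 Estimators

Let $P=UU'$ and fix $\kappa<\infty$. A *summary* $S$ is any function of $(Z,X)$ taking at most $e^{\kappa T}$ values, for example $O(T)$ statistics of the panel reported to a fixed number of digits. An estimator is *based on the OLS output* if it is a function of

$$\hat b,\qquad (I-P)y,\qquad P,\qquad d,\qquad S. \tag{2.3}$$

The function is arbitrary. It may depend on $g$, on the error distribution and on $p$, and it need not treat the coordinates separately or symmetrically. Let $r_g^*$ be the infimum of (1.2) over all such estimators and all summaries.

Normalize the error variance to one. Throughout, $\zeta$ is a standard normal vector, independent of the other variables unless a coupling is specified. The normal Bayes estimator and its limiting risk under normal errors are

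$$\hat b_i^{NB}=\delta(\hat b_i),\qquad \delta(x)=E[b_1\mid b_1+\zeta_1=x],\qquad r_g^{NB}=\rho\,E\,[b_1-\delta(b_1+\zeta_1)]^2 .$$

For a feasible version, fix a bounded closed interval containing the support of $g$, and let $\hat\sigma^2=|(I-P)y|^2/(T-k)$. Among distributions on that interval, let $\hat g$ minimize, to within $1/T$, the Lévy distance between $\hat g*N(0,\hat\sigma^2)$ and the empirical distribution of the $\hat b_i$. Let $\hat b^{EB}$ be the normal posterior mean computed from $\hat g$ and $\hat\sigma^2$. Both this estimator and KSW's deconvolution estimator are based on the OLS output.

### 2.3 Results

The first two assumptions are KSW's conditions on the errors and the prior. The third concerns the panel.

**Assumption 1.** $b$, $\epsilon$ and $(Z,X)$ are independent. The errors are i.i.d. with mean zero, variance one and fourth moment $\mu_4<\infty$.

**Assumption 2.** The $b_i$ are i.i.d. with a bounded density $g$ of compact support.

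**Assumption 3.** At least one of the following holds.

(a) $\iota(Z)=o(\log^2T)$.

(b) $Z=M+\eta G$, where $G$ has i.i.d. standard normal entries, $M$ is independent of $G$, $E\|M\|^2=O(T^2)$, and $T\eta^2\to\infty$.

For a random vector $W$ and conditioning variables $\mathcal F$, let $D_s(W\mid\mathcal F)$ be the expected relative entropy of the conditional law of $W+\sqrt s\,\zeta$ with respect to $N(0,(1+s)I)$. Put $\mathcal C=(\epsilon,P,d,S)$. We begin with the joint central limit theorem.

**Proposition 1.** *Under Assumptions 1 and 3, $D_s(V\mid\mathcal C)=o(k)$ for every $s>0$, uniformly over summaries and sign rules. Moreover, $V$ can be coupled with $\zeta\sim N(0,I_k)$ so that $E|V-\zeta|^2=o(k)$.*

This leads to the lower bound and shows that it is attained.

**Theorem 1.** *Under Assumptions 1–3, each of $r_g^*$, $r_g(\hat b^{NB})$ and $r_g(\hat b^{EB})$ converges to $r_g^{NB}$.*

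We add three comments. First, the theorem holds for each error distribution. A forecaster who knows that distribution, the prior and the law of the panel, but who works from (2.3), gains nothing asymptotically over one who knows none of them and acts as if the errors were normal.

Second, Assumption 3(a) is mild for continuous data. Provided $E\|Z\|^2=O(T^2)$, we have $\iota(Z)=O(1)$ in each of the following cases.

- $Z$ is an arbitrary panel, such as a dynamic factor model, plus independent noise whose entries are i.i.d. from a fixed law with finite Fisher information. This is because convolution does not increase $J$.
- $Z$ is Gaussian, and the covariance matrix $\Sigma$ of its $TN$ entries has eigenvalues bounded away from zero. Here $J(Z)=\operatorname{tr}\Sigma^{-1}$.

Assumption 3(b) allows much less noise, at the price of requiring it to be Gaussian and white.

Third, some restriction like (2.3) is needed. If the errors are $\pm1$, an estimator that uses $X$ itself can beat $r_g^{NB}$ by any factor for a suitable prior, whatever the design. This follows from the proof of Lemma 3 below with $\mathcal U=\{U\}$.

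### 2.4 An interpretation in terms of rotations

Rotate components $i$ and $j$ and their loadings through a small angle, holding the singular values fixed. Let $\mathcal I_{ij}$ be the Fisher information about the angle, given $d$, and put

$$C_i=\sum_{j=i+1}^k\frac1{1+\mathcal I_{ij}} . \tag{2.4}$$

Informally, $C_i$ counts the components with which component $i$ can be confused. The proof shows that joint normality holds whenever $C_i\to\infty$ for most $i$.

The rotation moves the panel at a speed proportional to $d_i-d_j$. Keeping nearby components distinct therefore uses a great deal of information. For evenly spaced singular values, the cheapest way to keep $C_i$ bounded is to make $\mathcal I_{ij}$ of order $|i-j|\log T$. The cost is proportional to $\sum_j\mathcal I_{ij}/(i-j)^2$, which is of order $\log^2T$.

## 3. Examples

The next theorem shows that the lower bound can fail by any factor as soon as either rate in Assumption 3 is relaxed.

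**Theorem 2.** *Let the errors be $\pm1$ with equal probability, and fix $\alpha>0$. There is a finite set of uniform priors for which both statements below hold.*

*(a) There are $T\times T$ panels with $\iota(Z)=O(\log^2T)$ that have property (P).*

*(b) For any positive sequence $\eta$ with $T\eta^2=O(1)$, there are nonrandom $T\times T$ matrices $M$ with $\|M\|^2=O(T^2)$ such that $Z=M+\eta G$ has property (P).*

*Property (P): $\sup_{i,t}EX_{it}^4\le12$, and for every large $T$ and every sign rule, some prior $g$ in the set and some function $\tilde b$ of $\hat b$ alone satisfy $r_g(\tilde b)\le\alpha\,r_g^{NB}$.*

The implied constants depend on $\alpha$ and $\rho$. Since the set of priors is finite, one fixed prior works for infinitely many $T$. The regressors meet KSW's moment condition, so by Lyapunov's theorem any fixed number of the OLS errors are asymptotically normal. The gain comes from their joint distribution.

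In both examples $U$ lies close to a known set of at most $8^T$ matrices. The OLS error then lies close to a known finite set, and it can largely be identified and subtracted.

For part (b), $M$ has evenly spaced singular values, with a spacing that is a large multiple of $\eta$. For part (a), the components are obtained from a fixed basis by small random rotations on blocks of length $2,4,8,\dots$. These produce the profile $|i-j|\log T$ described in section 2.4.

## 4. Discussion and Conclusion

For principal components of a panel satisfying Assumption 3, the normal Bayes risk is the efficiency bound for forecasts based on the OLS output, at every error distribution with four moments. In this model, gains from nonnormal errors have to come from returning to the individual regressors.

The analysis requires exogenous predictors and a panel with a density. It does not cover discrete panels, or panels that have been centered and standardized in sample. We have found the orders of the two thresholds but not the behavior at each constant multiple of them. The estimator in Theorem 2 averages over exponentially many candidates, and it serves only to show that the thresholds are real.

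## Appendix A: Proofs of Theorems

The letter $c$ denotes absolute constants. We use four published facts.

**F1** (Gross 1975; Talagrand 1996). Let $\phi$ be the $N(0,vI)$ density, let $q$ be another density, and put $D=\int q\log(q/\phi)$. Then $D\le\frac v2\int q\,|\nabla\log(q/\phi)|^2$. Also, $q$ and $\phi$ have a coupling with mean squared distance at most $2vD$.

**F2** (Guo, Shamai and Verdú 2005). If $Eb_1^2<\infty$, the mutual information $\mathsf I(\gamma)=I(b_1;\sqrt\gamma\,b_1+\zeta_1)$ has derivative $\frac12E\operatorname{Var}(b_1\mid\sqrt\gamma\,b_1+\zeta_1)$.

**F3** (see Edelman and Rao 2005). Lebesgue measure on $T\times N$ matrices is the image, under $(L,R,d)\mapsto L\operatorname{diag}(d)R'$, of the product of Haar measures on $O(T)$ and $O(N)$ and a measure with density $\Lambda(d)\propto\prod_{i<j}(d_i^2-d_j^2)\prod_id_i^{|T-N|}$.

**F4** (Li and Yau 1986). On a compact $n$-dimensional manifold with nonnegative Ricci curvature, the heat kernel $p_t$ of the Laplacian satisfies $|\nabla\log p_t|^2-\partial_t\log p_t\le n/(2t)$. Integration gives $\int p_t|\nabla\log p_t|^2\le n/(2t)$.

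### A.1 Proof of Proposition 1

We use Stein's method with small rotations, as in Chatterjee and Meckes (2008). The passage from a Stein identity to Fisher information by Gaussian smoothing follows Ledoux, Nourdin and Peccati (2015). Sums of reciprocal Fisher informations for plane rotations appear in Wahl's (2021) lower bounds for principal subspaces.

Until the last step of Lemma 1, choose the decomposition $Z=L\operatorname{diag}(d)R'$ uniformly at random among all singular value decompositions. The signs are then coin tosses, and $(L,R,d)$ has density $p(Z)$ relative to the measure in F3.

For $i<j\le k$, consider the rotation that replaces $(u_i,u_j)$ by
$$(u_i\cos\theta+u_j\sin\theta,\ u_j\cos\theta-u_i\sin\theta)$$
and acts likewise on $(v_i,v_j)$. It preserves $d$, $P$ and the measure in F3. Let $\partial_{ij}$ be the derivative at $\theta=0$. Then
$$\partial_{ij}Z=(d_i-d_j)(u_jv_i'+u_iv_j').$$
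Define $\sigma_{ij}=\langle\nabla\log p(Z),\partial_{ij}Z\rangle$ and $\mathcal I_{ij}=E[\sigma_{ij}^2\mid d]$.

Under Assumption 3, $E\|Z\|^2$ and $J(Z)$ are finite. Hence $E|\sigma_{ij}|<\infty$, and $p$ has an integrable weak gradient, so it is absolutely continuous on almost every orbit of the rotation. Integrating by parts on each orbit gives

$$E\,\partial_{ij}f=-E\,f\sigma_{ij} \tag{A.1}$$

for bounded $f(L,R,d)$ with a bounded continuous derivative along orbits.

Let $\Gamma=\sum_{i\le k}E(1+C_i)^{-1}$, with $C_i$ as in (2.4).

**Lemma 1.** *For all $s>0$ and all integers $m\ge1$,*
$$D_s(V\mid\mathcal C)\le\tfrac12(1+5m\mu_4/s)\,\Gamma+(\kappa+1)T/m .$$

*Proof. Step 1: a Stein identity.* Take independent copies $\epsilon^1,\dots,\epsilon^m$ of the error vector. Put $W_i=(u_i'\epsilon^1,\dots,u_i'\epsilon^m)'$, $W=(W_1,\dots,W_k)$ and $\mathcal G=(\epsilon^1,\dots,\epsilon^m,P,d)$.

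Let $F=(F_1,\dots,F_k)$ be a smooth map of $\mathbb R^{mk}$ to itself, with $F$ and its Jacobian $\nabla F$ bounded. It may depend on $\mathcal G$, and it is evaluated at $W$. Write $F_{ij}$ for the Jacobian of $F_i$ in $W_j$. Since $\partial_{ij}W_i=W_j$ and $\partial_{ij}W_j=-W_i$,
$$\partial_{ij}(W_j'F_i)=-W_i'F_i+W_j'F_{ii}W_j-W_j'F_{ij}W_i .$$

Define weights, which are functions of $d$, by
$$w_{i0}=\frac1{1+C_i},\qquad w_{ij}=\frac{w_{i0}}{1+\mathcal I_{ij}}\quad(i<j\le k).$$
They satisfy

$$w_{i0}+\sum_{j>i}w_{ij}=1,\qquad w_{i0}^2+\sum_{j>i}w_{ij}^2(1+\mathcal I_{ij})=\frac1{1+C_i}. \tag{A.2}$$

For fixed errors, apply (A.1) to $f=w_{ij}W_j'F_i$. Averaging over the errors and summing over $i<j$ gives

$$E[W'F-\operatorname{tr}\nabla F]=E[\langle A,\nabla F\rangle+B'F], \tag{A.3}$$

where $A$ is block upper triangular and
$$A_{ii}=\sum_{j>i}w_{ij}(W_jW_j'-I)-w_{i0}I,\qquad A_{ij}=-w_{ij}W_jW_i',$$
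$$B_i=w_{i0}W_i+\sum_{j>i}w_{ij}\sigma_{ij}W_j .$$

Now condition on $(L,R,d)$. The entries of $W$ are uncorrelated, with mean zero, variance one and fourth moment at most $3\mu_4$. Each entry of $\sum_jw_{ij}(W_jW_j'-I)$ is a centered quadratic or bilinear form in the errors, with matrix $\sum_jw_{ij}u_ju_j'$. Its variance is therefore at most $2\mu_4\sum_jw_{ij}^2$. By (A.2),

$$E\|A\|^2\le5m^2\mu_4\Gamma,\qquad E|B|^2\le m\Gamma . \tag{A.4}$$

*Step 2: smoothing.* Let $Y=W+\sqrt s\,\zeta$. Take $F(x)=E_\zeta H(x+\sqrt s\,\zeta)$, where $H$ is bounded and measurable and may depend on $\mathcal G$. Then $\nabla F=s^{-1/2}E_\zeta[H\zeta']$, and Bessel's inequality gives $|F|^2+s\|\nabla F\|^2\le E_\zeta|H|^2$. By (A.3), (A.4) and Cauchy–Schwarz,
$$E[(W-\zeta/\sqrt s)'H(Y)]\le\{m\Gamma(1+5m\mu_4/s)\}^{1/2}\{E|H(Y)|^2\}^{1/2}.$$

Let $q$ be the density of $Y$ given $\mathcal G$, and let $\phi$ be the $N(0,(1+s)I)$ density. Since $\nabla\log q(Y)=-E[\zeta\mid Y,\mathcal G]/\sqrt s$,
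$$E[W-\zeta/\sqrt s\mid Y,\mathcal G]=(1+s)\,\nabla\log(q/\phi)(Y).$$
As $H$ is arbitrary, this vector has mean square at most $m\Gamma(1+5m\mu_4/s)$. By F1,
$$D_s(W\mid\mathcal G)\le\tfrac12m\Gamma(1+5m\mu_4/s).$$

*Step 3: the summary and the signs.* Let $S^*$ consist of $S$ and the $k$ signs that convert the coin-toss components into the actual ones. Its entropy is at most $(\kappa+1)T$, so
$$D_s(W\mid\mathcal G,S^*)=D_s(W\mid\mathcal G)+I(Y;S^*\mid\mathcal G)\le D_s(W\mid\mathcal G)+(\kappa+1)T .$$

Relative entropy with respect to a product measure is superadditive, and dropping conditioning variables cannot increase it. The left side is therefore at least $m\,D_s(U'\epsilon^1\mid\epsilon^1,P,d,S^*)$. Given $S^*$, changing to the actual signs leaves this quantity unchanged, because the normal law is symmetric. Drop the signs from the conditioning and divide by $m$. ∎

**Lemma 2.** *Under Assumption 3, $\Gamma=o(k)$.*

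*Proof.* Fix $\alpha\in(0,1/4)$ and put $i_0=\lceil\alpha k\rceil$. Let $i$ be uniform on $\{i_0,\dots,k-i_0\}$, independently of the panel. Since $\alpha$ is arbitrary, it suffices to show that $C_i\to\infty$ in probability.

*Case (a).* Write $\mathcal I_{ij}=(d_i-d_j)^2s_{ij}$, where
$$s_{ij}=E[\langle\nabla\log p(Z),u_jv_i'+u_iv_j'\rangle^2\mid d].$$
By Bessel's inequality, the sum of $Es_{ij}$ over all pairs is at most $2J(Z)$. For the random index $i$, it follows that $\sum_{j>i}s_{ij}=O_p(J(Z)/T)$.

Let $a_l=\max_{l<j\le k}(d_l-d_j)/(j-l)$. At most $d_{i_0}/\lambda$ indices $l\ge i_0$ have $a_l>\lambda$. To see this, take the smallest such $l$ and a maximizing $j$. Remove the indices in $[l,j)$, of which there are fewer than $(d_l-d_j)/\lambda$, and repeat. The successive drops $d_l-d_j$ total at most $d_{i_0}$.

Since $d_{i_0}\le\|Z\|/\sqrt{i_0}$, we get $a_i^2=O_p(E\|Z\|^2/T^3)$. Hence $a_i^2\sum_{j>i}s_{ij}=O_p(\iota(Z))$. By Cauchy–Schwarz,
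$$\log^2i_0\le\Big(\sum_{j=i+1}^k\frac1{j-i}\Big)^2\le C_i\sum_{j=i+1}^k\frac{1+\mathcal I_{ij}}{(j-i)^2}\le C_i\Big(2+a_i^2\sum_{j>i}s_{ij}\Big).$$
The last factor is $o_p(\log^2T)$, so $C_i\to\infty$ in probability.

*Case (b).* Put $\psi=\langle M,Z\rangle/\eta^2$. Given $M$ and $d$, the density of $(L,R)$ is proportional to $e^\psi$. Also $\sigma_{ij}=E[\partial_{ij}\psi\mid L,R,d]$ and $\partial_{ij}^2Z=2(d_i-d_j)(u_jv_j'-u_iv_i')$. For every pair $i<j\le k$, Jensen's inequality and integration by parts give

$$\mathcal I_{ij}\le E[(\partial_{ij}\psi)^2\mid d]=-E[\partial_{ij}^2\psi\mid d]=\frac{2(d_i-d_j)(\xi_i-\xi_j)}{\eta^2}, \tag{A.5}$$

where $\xi_l=E[u_l'Mv_l\mid d]$.

The right side of (A.5) is nonnegative, so $\xi_1\ge\dots\ge\xi_k$. Consequently $|\xi_l|\le|\xi|/\sqrt{i_0}$ for $i_0\le l\le k-i_0$. Moreover $E|\xi|^2\le E\|M\|^2=O(T^2)$.

Fix $r$. The sum of $\xi_l-\xi_{l+r}$ over $i_0\le l\le k-i_0-r$ telescopes to at most $2r|\xi|/\sqrt{i_0}$. Thus $\xi_i-\xi_{i+r}=O_p(T^{-1/2})$ for the random index. In the same way, $d_i-d_{i+r}=O_p((1+\eta)T^{-1/2})$. By (A.5),
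$$\max_{i<j\le i+r}\mathcal I_{ij}=O_p\Big(\frac{1+\eta}{T\eta^2}\Big)=o_p(1).$$
Hence $C_i\ge r-o_p(1)$, and $r$ is arbitrary. ∎

For the first claim of Proposition 1, combine the lemmas, letting $T\to\infty$ and then $m\to\infty$. For the second, F1 couples $V+\sqrt s\,\zeta$ with $N(0,(1+s)I)$ at mean squared distance $o(k)$. Removing the smoothing from both laws adds at most $2\sqrt{sk}$ to the root mean squared distance, and $s$ is arbitrary. ∎

### A.2 Proof of Theorem 1

*Attainment.* The derivative of $\delta$ is a posterior variance, so it is bounded. The coupling in Proposition 1, taken independent of $b$, therefore gives $r_g(\hat b^{NB})\to r_g^{NB}$.

The same coupling shows that the empirical distribution of the $\hat b_i$ converges weakly in probability to $g*N(0,1)$. Also $\hat\sigma^2$ has mean one and variance at most $2\mu_4/(T-k)$. Distributions on a bounded closed interval form a compact set, and normal convolution is continuous and one-to-one on it. Hence $\hat g\to g$ weakly in probability.

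The estimated posterior mean function thus converges to $\delta$ uniformly on compact sets, in probability. Both functions are uniformly bounded, and so is $E\hat b_i^2$. It follows that $E|\hat b^{EB}-\hat b^{NB}|^2=o(k)$.

*Lower bound.* The residual vector equals $(I-P)\epsilon$, so everything in (2.3) is a function of $(\hat b,\mathcal C)$. It suffices to bound $\mathcal E=E|b-E[b\mid\hat b,\mathcal C]|^2$ from below. Note that $b$ is independent of $(V,\mathcal C)$.

For $\lambda,s>0$, put $b^\lambda=\sqrt\lambda\,b+\tilde\zeta$ and $\hat b^s=\hat b+\sqrt s\,\zeta$, where $\tilde\zeta$ is a further independent standard normal vector. Comparison with the law $N(\sqrt\lambda E[b\mid\hat b,\mathcal C],I)$, followed by the chain rule, gives

$$\tfrac12\lambda\mathcal E\ge I(b;b^\lambda\mid\hat b,\mathcal C)=k\,\mathsf I(\lambda)-I(b^\lambda;\hat b\mid\mathcal C). \tag{A.6}$$

Since $\hat b$ is a function of $(\hat b^s,\zeta)$, the chain rule and the data processing inequality give

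$$I(b^\lambda;\hat b\mid\mathcal C)\le I(b^\lambda;\hat b^s\mid\mathcal C)+I(\zeta;b^\lambda,\hat b^s,\mathcal C)\le I(b^\lambda;\hat b^s\mid\mathcal C)+k\,\omega(s), \tag{A.7}$$

where $\omega(s)=I(\zeta_1;b_1^\lambda,b_1+\sqrt s\,\zeta_1)$.

In terms of differential entropy, $\omega(s)=h(b_1^\lambda,b_1+\sqrt s\,\zeta_1)-h(b_1^\lambda,b_1)$. The last term is finite by Assumption 2. Entropy is upper semicontinuous under weak convergence with convergent second moments, so $\omega(s)\to0$ as $s\to0$.

Let $Q$ be the law that $(b_1^\lambda,\hat b_1^s)$ would have if $V_1$ were standard normal. Let $\psi(x,y)$ be the logarithm of the ratio of its density to the product of its marginal densities. Using those marginals as reference measures,
$$I(b^\lambda;\hat b^s\mid\mathcal C)\le D_s(V\mid\mathcal C)+\sum_{i\le k}E\,\psi(b_i^\lambda,\hat b_i^s).$$
Here we have used data processing to bound the conditional relative entropy of $(b^\lambda,\hat b^s)$ with respect to $Q^{\otimes k}$ by $D_s(V\mid\mathcal C)$, which is $o(k)$.

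The derivative $\partial\psi/\partial y$ is a difference of two posterior means of $b_1$, divided by $1+s$, so it is bounded. By F1 and Proposition 1, replacing $V+\sqrt s\,\zeta$ with an $N(0,(1+s)I)$ vector changes the sum by $o(k)$. Thus

$$I(b^\lambda;\hat b^s\mid\mathcal C)\le k\,I(b_1^\lambda;b_1+\sqrt{1+s}\,\zeta_1)+o(k)\le k\,I(b_1^\lambda;b_1+\zeta_1)+o(k). \tag{A.8}$$

Precisions add for independent normal observations, so $I(b_1^\lambda;b_1+\zeta_1)=\mathsf I(\lambda)+\mathsf I(1)-\mathsf I(1+\lambda)$. Combine (A.6)–(A.8), let $T\to\infty$, and then let $s\to0$. Uniformly over summaries,
$$\liminf\frac{\mathcal E}{k}\ge\frac{2\{\mathsf I(1+\lambda)-\mathsf I(1)\}}\lambda .$$
By F2 the right side tends to $r_g^{NB}/\rho$ as $\lambda\to0$. ∎

### A.3 Proof of Theorem 2

The first lemma converts predictability of $U$ into a gain in risk. Its proof is a localized exponential-weights argument in the manner of Catoni (2007).

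**Lemma 3.** *Let the errors be $\pm1$ with equal probability. Suppose a nonrandom set $\mathcal U$ of at most $8^T$ matrices satisfies*

$$E\min_{U_0\in\mathcal U}\|U-U_0\|^2\le4^{-n}T. \tag{A.9}$$

*Then for some $\tau\in\{2^{-1},\dots,2^{-n}\}$, with $g$ uniform on $[-\tau,\tau]$, some function $\tilde b$ of $\hat b$ has $r_g(\tilde b)\le320\,r_g^{NB}/(\rho n)$.*

*Proof.* Let $\mu$ be uniform on the set of vectors $U_0'e$ with $U_0\in\mathcal U$ and $e\in\{\pm1\}^T$. This set has at most $16^T$ points, and its mean squared distance from $V$ is at most $4^{-n}T$. Define
$$\Phi(\tau)=-E\log\int e^{-|x-V|^2/(4\tau^2)}\,\mu(dx).$$
Then $\Phi\ge0$ and $\Phi(2^{-n})\le T\log16+T/4\le4T$.

For a given $\tau$, put
$$\psi(x)=\frac{|\hat b-x|^2-|b|^2}{4\tau^2}=\frac{|x-V|^2-2b'(x-V)}{4\tau^2}.$$
The probability measure $\pi\propto e^{-\psi}\mu$ depends only on $\hat b$. Let $\tilde b=\hat b-\int x\,\pi(dx)$. By Jensen's inequality,
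$$\frac{|\tilde b-b|^2}{16\tau^2}\le\log\int e^{|x-V|^2/(16\tau^2)-\psi(x)}\mu(dx)-\log\int e^{-\psi(x)}\mu(dx).$$

Hoeffding's lemma gives $Ee^{b'z/(2\tau^2)}\le e^{|z|^2/(8\tau^2)}$. Moving the expectation over $b$ inside the first logarithm therefore bounds its mean by $-\Phi(2\tau)$. The second logarithm is convex in $b$ and $Eb=0$, so its mean is at least $-\Phi(\tau)$. Hence
$$E|\tilde b-b|^2\le16\tau^2\{\Phi(\tau)-\Phi(2\tau)\}.$$

Over the $n$ values of $\tau$, the differences sum to at most $4T$. For one of them, then, $r_g(\tilde b)\le64\tau^2/n$.

Finally, $h(b_1\mid b_1+\zeta_1)\ge\log(2\tau)-\frac12\log(1+\tau^2/3)$. The normal law maximizes entropy at a given variance, so
$$r_g^{NB}\ge\frac{4\rho\tau^2}{2\pi e(1+\tau^2/3)}\ge\frac{\rho\tau^2}5 .\qquad∎$$

Fix $n\ge320/(\rho\alpha)$. We construct panels satisfying (A.9), with $\mathcal U$ closed under changes of column signs, and then arrange the moment bound.

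#### Part (a)

*Step 1: a random rotation.* Let $E_{ij}=e_je_i'-e_ie_j'$, where the $e_i$ are coordinate vectors. For antisymmetric $A$ write $|A|^2=\|A\|^2/2$, so that the $E_{ij}$ with $i<j$ are orthonormal. This norm defines a bi-invariant metric on $SO(q)$, which has nonnegative Ricci curvature.

Let $Q$ have the heat kernel law at time $t$, started from the identity. Since $\sum_{i<j}E_{ij}^2=-(q-1)I$, we have $EQ=e^{-(q-1)t}I$. The law is invariant under conjugation by signed permutation matrices. Its Fisher information along $Q\mapsto Qe^{\theta A}$ is therefore a constant multiple of $|A|^2$, and by F4 it is at most $|A|^2/(2t)$.

Put $\bar\ell=\lceil\log_2T\rceil$ and $\gamma=\min(10^{-5},4^{-n-1})$. At each level $\ell=1,\dots,\bar\ell$, form two partitions of $\{1,\dots,T\}$ into intervals:

- partition $2\ell-1$ is cut after each multiple of $2^\ell$;
- partition $2\ell$ is cut after each odd multiple of $2^{\ell-1}$.

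Let $\ell(a)$ be the level of partition $a$. Let $Q_a$ be block diagonal for that partition, each block having the heat kernel law at time $\gamma2^{-\ell(a)}/\bar\ell$. All blocks of all the $Q_a$ are independent. Set
$$L=Q_{2\bar\ell}\cdots Q_1 .$$
Each $EQ_a$ is diagonal, with entries at least $1-\gamma/\bar\ell$. Hence

$$E\|L-I\|^2=2\operatorname{tr}(I-EL)\le4\gamma T . \tag{A.10}$$

Partition $2\bar\ell-1$ has a single block, so $L$ has a smooth positive density on $SO(T)$.

*Step 2: its Fisher information.* Let $\mathcal J_{ij}$ be the Fisher information of $L$ along $L\mapsto Le^{\theta E_{ij}}$. We claim that

$$\mathcal J_{ij}\le64\,\bar\ell\,|i-j|/\gamma . \tag{A.11}$$

Let $\Pi_a$ set to zero all entries of a matrix that lie within the diagonal blocks of partition $a$. Starting from $A_0=E_{ij}$, define
$$B_a=A_{a-1}-\Pi_aA_{a-1},\qquad A_a=Q_a(\Pi_aA_{a-1})Q_a'.$$
Then $|A_{a-1}|^2=|B_a|^2+|A_a|^2$ and $A_{2\bar\ell-1}=0$. Set $A_a=0$ for all later $a$. Since $Q_aA_{a-1}=Q_aB_a+A_aQ_a$, induction gives
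$$LE_{ij}=\sum_aQ_{2\bar\ell}\cdots Q_{a+1}(Q_aB_a)Q_{a-1}\cdots Q_1 .$$

The matrix $B_a$ depends only on $Q_1,\dots,Q_{a-1}$. Integrating by parts in each factor shows that the score of $L$ is $E[\sum_a\psi_a\mid L]$, where $\psi_a$ is the score of $Q_a$ in the direction $B_a$. The $\psi_a$ are martingale differences, so

$$\mathcal J_{ij}\le\frac{\bar\ell}{2\gamma}\sum_a2^{\ell(a)}E|B_a|^2 . \tag{A.12}$$

For any fixed antisymmetric $A$,
$$E\|(Q_a-I)A\|^2=2\operatorname{tr}A'(I-EQ_a)A\le2(\gamma/\bar\ell)\|A\|^2 .$$
The triangle inequality then gives

$$E|Q_aAQ_a'-A|^2\le8\gamma|A|^2. \tag{A.13}$$

Let $\ell_0=\lceil\log_2|i-j|\rceil$ and $\ell\ge\ell_0$. Conjugation by $Q_a$ increases the bandwidth of a matrix by at most $2\cdot2^{\ell(a)}$. Thus $A_{2\ell}$ has bandwidth at most $|i-j|+8\cdot2^\ell\le2^{\ell+4}$.

Suppose $\ell+5\le\bar\ell$. Two indices at most $2^{\ell+4}$ apart share a block in one of the two partitions at level $\ell+5$. Therefore $\Pi_{2\ell+10}\cdots\Pi_{2\ell+1}A_{2\ell}=0$. The matrix $A_{2\ell+10}$ differs from this one only through ten conjugations. By (A.13) and Minkowski's inequality,
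$$E|A_{2\ell+10}|^2\le800\gamma\,E|A_{2\ell}|^2\le E|A_{2\ell}|^2/64 .$$
If $\ell+5>\bar\ell$, the same bound holds because its left side is zero.

It follows that for each $r\ge1$ the levels above $\ell_0+5r$ contribute at most $64^{-r}$ to $\sum_aE|B_a|^2=1$. The sum in (A.12) is thus at most
$$\sum_{r\ge0}2^{\ell_0+5(r+1)}64^{-r}=64\cdot2^{\ell_0}\le128\,|i-j|,$$
which proves (A.11).

*Step 3: the panel.* Let $R$ be Haar distributed on $O(T)$. Let $d_i=2T-i+\chi_i$, where the $\chi_i$ are i.i.d. with density proportional to $\cos^4(2\pi x)$ on $|x|<1/4$. Take $L$, $R$ and $d$ independent, and put $Z=L\operatorname{diag}(d)R'$.

Up to signs, $U$ consists of the first $k$ columns of $L$. By (A.10), condition (A.9) holds with $\mathcal U=\{(\pm e_1,\dots,\pm e_k)\}$.

By F3, the density of $Z$ is $\varphi(L)q(d)/\Lambda(d)$. Here $q$ is the density of $d$, and $\varphi$ is the density of $L$ after its column signs are randomized. The square root of this density is continuously differentiable with compact support. By convexity of Fisher information, (A.11) also holds for $\varphi$.

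Perturb $Z$ in the direction $L\Theta R'$. Differentiating $ZZ'=L\operatorname{diag}(d)^2L'$ gives
$$\dot d_i=\Theta_{ii},\qquad(L'\dot L)_{ij}=\frac{d_j\Theta_{ij}+d_i\Theta_{ji}}{d_j^2-d_i^2}.$$
Consequently,
$$J(Z)\le\sum_iE\Big(\frac\partial{\partial d_i}\log\frac q\Lambda\Big)^2+\sum_{i<j}\mathcal J_{ij}\,E\frac{d_i^2+d_j^2}{(d_i^2-d_j^2)^2}.$$

Since $|d_i-d_j|\ge|i-j|/2$, the last fraction is at most $4/(i-j)^2$, and $|\partial\log\Lambda/\partial d_i|\le c\log T$. With (A.11) this gives $J(Z)\le cT\log^2T/\gamma$. Finally $\|Z\|^2\le4T^3$, so $\iota(Z)\le c\log^2T/\gamma$.

#### Part (b)

Let $M=\Delta\operatorname{diag}(1,\dots,T)$ with $\Delta=K/\sqrt T$, so that $\|M\|^2\le K^2T^2$. By taking the constant $K$ large, we can make $\nu=\eta/\Delta\le1$ uniformly as small as we wish. Write $\mathrm i=\sqrt{-1}$ and define
$$H=\frac1\Delta\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad m(z)=\operatorname{tr}(H-z)^{-1},\qquad z_l=l+\mathrm i .$$

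*Step 1: a deterministic bound.* We use the classical argument for Kolmogorov's inequality on conjugate functions. On the upper half plane, $\psi=\operatorname{Re}(m/\mathrm i)^{1/2}$ is positive and harmonic, and $|m|^{1/2}/\sqrt2\le\psi\le|m|^{1/2}$. Apply Harnack's inequality, then Poisson's formula on $\operatorname{Im}z>1$, and finally the bound $|m(z)|\le2T/\operatorname{Im}z$. This gives

$$\sum_{l=1}^T|m(z_l)|^{1/2}\le c\int_0^T\psi(x+\mathrm i)\,dx\le cT\,\psi((T+1)\mathrm i)\le cT . \tag{A.14}$$

*Step 2: a Schur complement.* This is a standard device for resolvents (see Bourgade, Huang and Yau 2017). Let $R_l$ be the resolvent at $z_l$ of $H$ with rows and columns $l$ and $T+l$ removed. The $2\times2$ block of $(H-z_l)^{-1}$ on these two indices is $(D_l+\Xi_l)^{-1}$, where
$$D_l=\begin{pmatrix}-z_l&l\\l&-z_l\end{pmatrix},\qquad\Xi_l=\nu G_{ll}\begin{pmatrix}0&1\\1&0\end{pmatrix}-\nu^2W'R_lW .$$
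The two columns of $W$ hold the rest of row $l$ and the rest of column $l$ of $G$, in complementary halves of the coordinates. They are independent of each other and of $R_l$.

The two diagonal blocks of $R_l$ have equal traces, because the reduced panel is square. Also $\|R_l\|^2=\operatorname{Im}\operatorname{tr}R_l$. The mean and variance of a Gaussian quadratic form then give
$$E[\|W'R_lW\|\mid R_l]\le c(1+|\operatorname{tr}R_l|).$$
By eigenvalue interlacing, $|\operatorname{tr}R_l-m(z_l)|\le c$. Using conditional Jensen and (A.14),

$$\sum_lE\|\Xi_l\|^{1/2}\le c\sqrt\nu\sum_l\big(1+E|m(z_l)|^{1/2}\big)\le c\sqrt\nu\,T . \tag{A.15}$$

Let $x_l=(e_l',e_l')'/\sqrt2$, and let $\pi_l$ be the spectral measure of $H$ at $x_l$. Both $D_l^{-1}$ and $(D_l+\Xi_l)^{-1}$ have operator norm at most one. Hence $|x_l'(H-z_l)^{-1}x_l-\mathrm i|\le\|\Xi_l\|$. Taking imaginary parts,
$$\int\frac{(\lambda-l)^2}{1+(\lambda-l)^2}\,\pi_l(d\lambda)\le\|\Xi_l\|.$$
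The mass $\theta_l$ that $\pi_l$ puts outside $(l-\frac12,l+\frac12)$ is therefore at most $\min(1,5\|\Xi_l\|)$. By (A.15), $E\sum_l\theta_l\le c\sqrt\nu\,T$.

*Step 3: counting.* If the $l$th interval contains no eigenvalue of $H$, then $\theta_l=1$. There are $T$ intervals and $T$ positive eigenvalues, so all but at most $2\sum_l\theta_l$ intervals contain exactly one.

For such an interval, let the eigenvector be $(u',v')'/\sqrt2$, where $u$ is a left singular vector of $Z$. Then
$$1-\theta_l=(e_l'u+e_l'v)^2/4\le\{(e_l'u)^2+1\}/2 ,$$
so $u$ is within squared distance $4\theta_l$ of $e_l$ or $-e_l$.

Replace these singular vectors by the corresponding $\pm e_l$, and replace the others by zero. The first $k$ columns form a matrix $U_0$ with $\|U-U_0\|^2\le6\sum_l\theta_l$. Singular values are matched to intervals monotonically, so $U_0$ is determined by two subsets of $\{1,\dots,T\}$ and a sign vector. There are at most $8^T$ possibilities, and (A.9) holds once $K$ is large enough.

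#### The moment bound

In both examples, replace $Z$ by $\Omega Z$, where $\Omega$ is the orthogonal discrete cosine transform matrix, whose squared entries are at most $2/T$. This preserves $\iota(Z)$, the form $M+\eta G$ and the norm of $M$. Condition (A.9) holds with $\Omega\,\mathcal U$ in place of $\mathcal U$.

Before the replacement, the law of $ZZ'$ is invariant under conjugation by diagonal sign matrices. In computing even moments we may therefore give the coordinates $u_{ij}$ of each original $u_i$ independent random signs. This yields
$$EX_{it}^4\le3T^2\,E\Big(\sum_j\Omega_{tj}^2u_{ij}^2\Big)^2\le12 .$$
Lemma 3 now gives property (P). ∎
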